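# A Short Proof of the Interactive Channel Coding Theorem for Secret Key Establishment

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ahmadi and Safavi-Naini showed that Interactive Channel Coding (ICC), a two-round protocol built on a systematic code, establishes a secret key at an explicit single-letter rate over a pair of independent finite-alphabet broadcast channels. We give a short, self-contained proof. Outside a small failure event, the law of the protocol is at most a subexponential factor times the law of an ordinary channel coding experiment. This one inequality serves for reliability, uniformity and secrecy, and it yields strong secrecy. We also give a short proof of their capacity formula for stochastically degraded channels with independent components. That formula concerns protocols in which at least one party, which may be either one, sends i.i.d. symbols fixed in advance. Its converse needs a mild bound on the size of the key alphabet.

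## I. Introduction

In Secret Key Establishment (SKE), Alice and Bob use noisy resources to agree on a random string that stays hidden from an eavesdropper, Eve. Wyner [3] and Csiszár and Körner [4] treated the case of one Discrete Memoryless Broadcast Channel (DMBC). Maurer [5] and Ahlswede and Csiszár [6] studied correlated sources and public discussion. Khisti et al. [7] and Prabhakaran et al. [8] combined a source with a DMBC.

Ahmadi and Safavi-Naini [2] introduced the *2DMBC* setup, which has one DMBC in each direction and no public channel, and proved a lower bound on its secret-key capacity. In [1] they proposed the ICC protocol and gave its key rate, which matches that bound when the channels have "secrecy potential". They also found the capacity of a class of stochastically degraded 2DMBCs when one party sends i.i.d. symbols.

Several routes to this rate are known. The proof in [1] develops bipartite typical sequences, estimates the entropies of several indices, and constructs an auxiliary decoder for Eve. The proof in [7] combines a Wyner–Ziv codebook, a wiretap codebook and a key codebook, and also uses a decoder for Eve. In [8] the rate is derived from a coding theorem for channels with state. Bassi et al. [9] obtain a more general bound through several stages of binning. Bunin et al. [10] obtain a more general bound, with semantic security, through the likelihood encoder [11] and two strong soft-covering lemmas. The schemes in [7]–[10] are not required to be systematic.

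### A. Our work

The rates in this paper are those of [1]. Our contribution is the proofs.

1) We prove the ICC theorem, including the systematic form of the code. Bob picks the first codeword whose likelihood ratio exceeds a threshold. The threshold itself bounds the law of the protocol by $2^{o(N)}$ times a law under which the codeword is chosen uniformly; see (9). We need no typical sets, Markov lemma, Wyner–Ziv binning, soft covering or decoder for Eve, and no separate uniformity analysis. Besides elementary inequalities, the only tool is Hoeffding's bound.

2) We prove the capacity formula for stochastically degraded channels with independent components, under the conventions stated in the abstract. The converse needs neither a reduction in the number of rounds nor the chain rule for differences of mutual informations used in [1].

Most ingredients are borrowed.

- Comparison with a uniformly chosen codeword comes from the likelihood encoder [11], where it is made in total variation. We use a one-sided pointwise bound instead, a familiar device in the method of types.
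- A marginal form of that bound, for the index alone, appears in [2] and [7]. Spending spare channel uses on a separate wiretap code is also from [7].
- Using one index for both a source word and a channel word follows [8] and hybrid coding [12].
- The threshold decoder is Shannon's [13], and the hashing step is privacy amplification [14].
- The converse is related to those of [7] and [8]. Its auxiliary variable is modelled on that of Wyner and Ziv [15].

### B. Notation

Alphabets are finite, logarithms are binary, $h$ is the binary entropy function, and $[x]_+=\max\{0,x\}$. Bold letters are sequences and $\|$ is concatenation. We write $p$ for a fixed single-letter distribution, its marginals and conditionals, and their memoryless extensions. Information densities are

$$
\imath(\mathbf x;\mathbf y)=\log\frac{p(\mathbf y|\mathbf x)}{p(\mathbf y)},\qquad
\imath(\mathbf x;\mathbf y|\mathbf u)=\log\frac{p(\mathbf y|\mathbf x,\mathbf u)}{p(\mathbf y|\mathbf u)},
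$$

with value $-\infty$ when the numerator vanishes. An expression such as $P(M|E)$ denotes a probability mass function evaluated at the random outcome.

### C. Paper organization

Section II recalls the model and the known bound. Section III states the results, Section IV proves them, and Section V concludes.

## II. Model, Definitions, and Existing Results

The forward DMBC $X_f\to(Y_f,Z_f)$ goes from Alice to Bob and Eve. The independent backward DMBC $X_b\to(Y_b,Z_b)$ goes from Bob to Alice and Eve. Each party has private randomness. A protocol uses the channels $n_f$ and $n_b$ times in a fixed order, and $N=n_f+n_b$. At the end, one party outputs a key $S$ and the other an estimate $\hat S$, both in a set $\mathcal S$. Eve's view is $View_E=(\mathbf Z_f,\mathbf Z_b)$.

**Definition 1** [2]. A rate $R>0$ is *achievable* if, for every $\delta>0$, some protocol satisfies

$$
\frac{H(S)}{N}>R-\delta,\qquad \Pr(\hat S\ne S)<\delta,\qquad \frac{H(S|View_E)}{H(S)}>1-\delta. \tag{1}
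$$

Rate zero is achievable by convention. The *secret-key capacity* of a class of protocols is the supremum of the rates achievable within the class.

As usual, the key alphabet must not be too large. We require

$$
\log|\mathcal S|\le c_0\,(N+H(S)) \tag{2}
$$

for some constant $c_0$ independent of $\delta$. The use of Fano's inequality in [1] presupposes such a bound. Without one, (1) can be met at every rate: let $\hat S$ be a fixed symbol, and let $S$ equal that symbol except that, with probability $\delta/2$, it is a very long private random string. All our protocols satisfy (2).

Call a choice of random variables *admissible* if it is consistent with the two channels, its forward and backward parts are independent, and

$$
V\leftrightarrow Y_f\leftrightarrow(X_f,Z_f),\qquad U\leftrightarrow W\leftrightarrow X_b\leftrightarrow(Y_b,Z_b).
$$

Our $V,W,U$ are $V_f,W_{1,b},W_{2,b}$ in [1]. Put

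$$
R_1=I(V;X_f)-I(V;Z_f),\qquad R_2=I(W;Y_b|U)-I(W;Z_b|U),
$$

and consider the constraint

$$
n_fI(V;Y_f|X_f)<n_bI(W;Y_b). \tag{3}
$$

Define

$$
R^{ICC}_A=\sup\frac{n_fR_1+n_bR_2}{n_f+n_b},\qquad L_A=\sup\frac{n_fR_1+n_b[R_2]_+}{n_f+n_b}.
$$

Both suprema are over admissible variables and integers $n_f,n_b\ge0$ satisfying (3). An empty supremum is $0$. Allowing real $n_f,n_b$ changes nothing, by homogeneity, continuity and the strictness of (3).

Quantities with subscript $B$ are obtained by exchanging the parties and the subscripts $f,b$. (This corrects misprinted subscripts in the $B$-expressions of [1].) The lower bound of [2] on the secret-key capacity is $\max\{L_A,L_B\}$. We do not use it in our proofs.

## III. Statement of Main Results

### A. The interactive channel coding protocol

**Definition 2** (after [1]). An *ICC protocol initiated by Alice* is specified by a split $n_b=n_{b,1}+n_{b,2}$, sets $\mathcal V^*\subseteq\mathcal V^{n_f}$ and $\mathcal W^*\subseteq\mathcal W^{n_{b,1}}$, and four deterministic maps: a quantizer, a parity-check map $\pi:\mathcal V^*\times\mathcal W^*\to\mathcal W^{n_{b,2}}$, a decoder and a key function. It runs as follows.

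***Encoding.*** Alice sends an i.i.d. sequence $\mathbf X_f$. Bob quantizes $\mathbf Y_f$ to $\mathbf V\in\mathcal V^*$ and independently draws $\mathbf W$ uniformly from $\mathcal W^*$. The *information sequence* is $(\mathbf V\|\mathbf W)$, and its systematic codeword is $(\mathbf V\|\mathbf W\|\pi(\mathbf V,\mathbf W))$. Bob passes the last $n_b$ symbols through $p(x_b|w)$ and sends the result.

***Decoding.*** Alice estimates the information sequence from $(\mathbf X_f,\mathbf Y_b)$.

***Key derivation.*** Bob applies the key function to the information sequence. Alice applies it to her estimate.

The sets and maps are design choices. In [1] they are built from typical sequences. We build them from a different random ensemble and from threshold tests.

**Theorem 1.** *Fix admissible variables, a pair of lengths satisfying (3), and $\gamma>0$. For every sufficiently large multiple $(n_f,n_b)$ of that pair, there is an ICC protocol with key $S\in\{0,1\}^\kappa$ such that*

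$$
\kappa\ge n_fR_1+n_bR_2-\gamma N
$$

*and*

$$
\Pr(\hat S\ne S)+\big(\kappa-H(S|View_E)\big)\le 2^{-\Omega(N^{1/3})}. \tag{4}
$$

*Consequently, ICC achieves the rate $\max\{R^{ICC}_A,R^{ICC}_B\}$.*

This contains Theorem 1 of [1]. The second term in (4) equals $(\kappa-H(S))+I(S;View_E)$, so the key is also uniform and secret in the strong sense.

**Corollary 1.** *ICC achieves $\max\{L_A,L_B\}$ on every 2DMBC.*

*Proof.* If $R_2<0$, replace $U$ by $W$, as in [8]. This makes $R_2=0$ and affects neither $R_1$ nor (3). Hence $R^{ICC}_A=L_A$, and likewise $R^{ICC}_B=L_B$. ∎

So the secrecy-potential hypothesis in Corollary 1 of [1] can be dropped.

### B. The secret-key capacity in the sd-2DMBC setup

**Definition 3** [1]. A 2DMBC is an *sd-2DMBC* if each of its DMBCs satisfies $p(y,z|x)=p(y|x)p(z|x)$ and has the same marginal channels as a DMBC with $X\leftrightarrow Y\leftrightarrow Z$ or $X\leftrightarrow Z\leftrightarrow Y$.

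A party is an *i.i.d. sender* if its channel inputs are i.i.d. and drawn before the protocol starts. The number of rounds is unrestricted. Let

$$
L'_A=\sup\frac{n_fI(V;X_f|Z_f)+n_b[I(X_b;Y_b)-I(X_b;Z_b)]_+}{n_f+n_b},
$$

where the supremum is over admissible variables and lengths with

$$
n_fI(V;Y_f|X_f)<n_bI(X_b;Y_b). \tag{5}
$$

Let $C_f$ and $C_b$ be the Shannon capacities of $X_f\to Y_f$ and $X_b\to Y_b$.

**Theorem 2.** *Consider an sd-2DMBC, with keys satisfying (2).*

*(a) If $C_b>0$, the secret-key capacity with Alice as an i.i.d. sender is $L'_A$. If $C_f>0$, the capacity with Bob as an i.i.d. sender is $L'_B$.*

*(b) For all values of $C_f$ and $C_b$, the capacity of the protocols having at least one i.i.d. sender is $\max\{L'_A,L'_B\}$.*

Part (b) is Theorem 2 of [1], and it implies the lower bound in Proposition 1 there.

The maximum in (b) does require that either party may be the i.i.d. sender. For example, let $Y_f=Z_f=X_f$ be a bit, and let the backward DMBC consist of two independent binary symmetric channels with crossover probability $1/4$. Then $L'_A=0$, while taking Alice's quantization variable equal to $Y_b$ shows that $L'_B>0$.

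## IV. Proofs

### A. Proof of Theorem 1, the ICC protocol

Fix the admissible variables and a small $\epsilon>0$. Take $N$ large and put

$$
t=\epsilon N,\qquad s=N^{2/3}.
$$

Implied constants depend only on the fixed variables and $\epsilon$. Call an event *rare* if its probability is $2^{-\Omega(N)}$.

Hoeffding's inequality [16] states that a sum of at most $N$ independent variables, each confined to an interval of length $\ell$, deviates from its mean by more than $\lambda$ with probability at most $2\exp(-2\lambda^2/(N\ell^2))$. We apply it to information densities of i.i.d. sequences, whose summands are bounded on their support. A deviation of $t$ is rare, and a deviation of $s$ has probability $2^{-\Omega(N^{1/3})}$.

For integers $n,m\ge0$ with $n+m\le N$, define

$$
a=\big\lfloor[mI(U;Y_b)-2t]_+\big\rfloor,\qquad
b=\big\lfloor[nI(V;X_f)+mI(W;Y_b|U)-2t]_+\big\rfloor. \tag{6}
$$

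**Lemma 1.** *Suppose that either*

*(i) $n=0$, or*

*(ii) $n>0$ and $2s\le a+b-nI(V;Y_f)\le3s$.*

*Then some ICC protocol with $n$ forward and $m$ backward uses satisfies (4) with*

$$
\kappa=\big\lfloor[nR_1+mR_2-6t]_+\big\rfloor.
$$

*Its backward symbols are all information symbols in case (i), and all parity-check symbols in case (ii).*

*Proof.* Generate a random book $\mathcal C$ as follows. For $1\le j\le2^a$, draw $\mathbf u_j\sim p(\mathbf u)$ of length $m$. For each index $i=(j,k)$ with $1\le k\le2^b$, draw $\mathbf v_i\sim p(\mathbf v)$ of length $n$ and $\mathbf w_i\sim p(\mathbf w|\mathbf u_j)$. Every draw uses fresh randomness. We also write $\mathbf u_i$ for $\mathbf u_j$.

Order the indices lexicographically. The *information word* of $i$ is $\mathbf w_i$ in case (i) and $\mathbf v_i$ in case (ii). An index is *new* if its information word occurs at no earlier index.

**Encoding.** Alice sends $\mathbf X_f\sim p(\mathbf x_f)$. Bob selects an index $M$ and sends $\mathbf w_M$ through $p(x_b|w)$ and the backward DMBC. His rule, and a success event $G$, are as follows.

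In case (i), $M$ is uniform among the new indices. The event $G$ is that at least half of all indices are new.

In case (ii), $M$ is the first index $i$ with

$$
\imath(\mathbf v_i;\mathbf Y_f)\ge nI(V;Y_f)-s. \tag{7}
$$

The event $G$ is that such an index exists. If none does, $M=(1,1)$.

In both cases $M$ is new, so its information word determines it. Hence the parity-check sequence $\mathbf w_M$ in case (ii), and any key computed from $M$, are functions of the information word, as Definition 2 requires.

**Decoding.** Alice takes the first $j$, and then the first $k$, such that

$$
\imath(\mathbf u_j;\mathbf Y_b)\ge a+t,\qquad
\imath(\mathbf v_{jk};\mathbf X_f)+\imath(\mathbf w_{jk};\mathbf Y_b|\mathbf u_j)\ge b+t. \tag{8}
$$

At either step she takes the value $1$ if no candidate passes. She outputs the information word of the resulting index $\hat M$.

**Key derivation.** Let $g$ be a uniformly random function from the indices to $\{0,1\}^\kappa$, independent of everything above. The key of an information word is the value of $g$ at its first occurrence. Thus $S=g(M)$, and $\hat S=S$ whenever $\hat M=M$.

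**The comparison.** Let $P$ be the law of this experiment, and let $O=(\mathbf X_f,\mathbf Y_f,\mathbf Z_f,\mathbf Y_b,\mathbf Z_b)$. Define a second law $Q$ with the same distribution of $\mathcal C$. Under $Q$, the index $M$ is uniform and independent of $\mathcal C$, and $O$ is drawn from

$$
p(\mathbf x_f,\mathbf y_f,\mathbf z_f|\mathbf v_M)\,p(\mathbf y_b,\mathbf z_b|\mathbf w_M).
$$

So under $Q$ the sequences $(\mathbf u_M,\mathbf v_M,\mathbf w_M,O)$ have exactly the memoryless law $p$. We claim that for every book $c$, index $i$ and outcome $o$,

$$
\boxed{\,P(G,\,M=i,\,O=o\mid c)\le2^{4s}\,Q(M=i,\,O=o\mid c).\,} \tag{9}
$$

In case (i) this holds even with the factor $2$. In case (ii), the left side vanishes unless $\mathbf v_i$ and $\mathbf y_f$ satisfy (7), and it is at most

$$
p(\mathbf y_f)\,p(\mathbf x_f,\mathbf z_f|\mathbf y_f)\,p(\mathbf y_b,\mathbf z_b|\mathbf w_i).
$$

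By (7) and (ii),

$$
p(\mathbf y_f)\le2^{s-nI(V;Y_f)}p(\mathbf y_f|\mathbf v_i)\le2^{4s}\,2^{-a-b}\,p(\mathbf y_f|\mathbf v_i).
$$

The chain $V\leftrightarrow Y_f\leftrightarrow(X_f,Z_f)$ now gives (9).

Since $s=o(N)$, *if an event concerning $(\mathcal C,M,O)$ is rare under $Q$, then its intersection with $G$ is rare under $P$.*

**Reliability Analysis.** We first work under $Q$, given $M=(j,k)$.

If $a=0$, the first decoding step has only one candidate and cannot err. Otherwise its threshold is at least $t$ below the mean $mI(U;Y_b)$, so the true candidate rarely fails. A false candidate $\mathbf u_{j'}$ is independent of $\mathbf Y_b$, so $\mathbb E\,2^{\imath(\mathbf u_{j'};\mathbf Y_b)}=1$. By Markov's inequality and the union bound, some false candidate passes with probability at most $2^a2^{-a-t}=2^{-t}$.

The same argument applies to the second step, run with the true $j$. If $b>0$, its threshold is at least $t$ below the mean of the true statistic. Given $\mathbf u_j$, a false pair $(\mathbf v_{jk'},\mathbf w_{jk'})$ has law $p(\mathbf v)p(\mathbf w|\mathbf u_j)$ and is independent of $(\mathbf X_f,\mathbf Y_b)$. So its exponentiated statistic has mean $1$.

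Thus $\{\hat M\ne M\}$ is rare under $Q$, and $G\cap\{\hat M\ne M\}$ is rare under $P$.

Next we show that

$$
P(G^c)\le2^{-\Omega(N^{1/3})}. \tag{10}
$$

In case (i), indices with the same word produce the same output law, so their probabilities of correct decoding sum to at most $1$. Given the book, the decoder is therefore correct under $Q$ with probability at most the fraction of new indices. Hence $P(G^c)\le2Q(\hat M\ne M)$.

In case (ii), let $r(\mathbf y_f)$ be the $p(\mathbf v|\mathbf y_f)$-probability of the words $\mathbf v$ with $|\imath(\mathbf v;\mathbf y_f)-nI(V;Y_f)|\le s$. These words satisfy (7), and they have $p(\mathbf v)\ge2^{-nI(V;Y_f)-s}p(\mathbf v|\mathbf y_f)$. The book contains at least $2^{nI(V;Y_f)+2s}$ independent words $\mathbf v_i$. So

$$
P(G^c)\le\mathbb E\,e^{-2^sr(\mathbf Y_f)}\le\mathbb E\,[1-r(\mathbf Y_f)]+e^{-2^s},
$$

where the last step uses convexity in $r\in[0,1]$. Hoeffding's inequality now gives (10).

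**Uniformity and Secrecy Analysis.** If $\kappa=0$ there is nothing to show, so assume $\kappa>0$. Let $J$ be the first coordinate of $M$ on $G$, and let $J=0$ off $G$. Give Eve the enlarged view $E=(\mathcal C,J,\mathbf Z_f,\mathbf Z_b)$. Define a probability mass function on its possible values by

$$
q(c,j,\mathbf z_f,\mathbf z_b)=P(c)\,2^{-a}\,p(\mathbf z_f)\,p(\mathbf z_b|\mathbf u_j)\quad(j\ge1),
$$

with $q=0$ when $j=0$. Summing (9) over $\mathbf x_f,\mathbf y_f,\mathbf y_b$ shows that, almost surely on $G$,

$$
P(M,E)\le2^{4s-b+\Lambda}\,q(E),\qquad
\Lambda=\imath(\mathbf v_M;\mathbf Z_f)+\imath(\mathbf w_M;\mathbf Z_b|\mathbf u_M). \tag{11}
$$

We discard two more events.

- The event $\Lambda>nI(V;Z_f)+mI(W;Z_b|U)+t$ is rare under $Q$, so its intersection with $G$ is rare under $P$.
- The event $P(E)<2^{-t}q(E)$ has probability at most $\sum_e2^{-t}q(e)=2^{-t}$.

On the rest of $G$, (6) and (11) give

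$$
P(M|E)\le2^{-(nR_1+mR_2)+4t+4s+1}\le2^{-\kappa-t}. \tag{12}
$$

By (10), inequality (12) fails with probability $2^{-\Omega(N^{1/3})}$.

Now fix $(M,E)=(i,e)$. Any other index collides with $i$ under $g$ with probability $2^{-\kappa}$. So the average over $g$ of $P(S=g(i)\mid e,g)$ is at most $P(i|e)+2^{-\kappa}$. By Jensen's inequality,

$$
\begin{aligned}
\kappa-H(S|E,g)&=\mathbb E\log\big(2^\kappa P(S|E,g)\big)\\
&\le\mathbb E\log\big(1+2^\kappa P(M|E)\big)\\
&\le\log(1+2^{-t})+(\kappa+1)\,2^{-\Omega(N^{1/3})}.
\end{aligned}
$$

Here $\kappa=O(N)$, and removing $J$ from the conditioning can only increase the entropy. Together with the reliability analysis, this shows that (4) holds on average over $(\mathcal C,g)$. It therefore holds for some fixed $(\mathcal C,g)$. ∎

**Completing the proof.** If $n_f=0$, apply case (i) with $m=n_b$. Otherwise, use (3) to take $\epsilon$ so small that

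$$
n_bI(W;Y_b)-n_fI(V;Y_f|X_f)\ge5t.
$$

Set $n=n_f$ and consider $d(m)=a+b-n_fI(V;Y_f)$. The Markov chains give

$$
I(V;Y_f)=I(V;X_f)+I(V;Y_f|X_f),\qquad I(W;Y_b)=I(U;Y_b)+I(W;Y_b|U).
$$

Hence $d(0)\le0$ and $d(n_b)\ge t-2\ge2s$. The increments of $d$ are bounded by a constant. So the least $m$ with $d(m)\ge2s$ is at most $n_b$ and satisfies (ii). Call it $n_{b,2}$, and put $n_{b,1}=n_b-n_{b,2}$.

Run case (i) with lengths $(0,n_{b,1})$ and case (ii) with lengths $(n_f,n_{b,2})$, independently, and concatenate the keys. This is an ICC protocol: the first code supplies $\mathbf W$, and the second supplies $\mathbf V$ and the parity-check sequence. The error probability is at most the sum of the two error probabilities. By independence, the deficits $\kappa-H(S|View_E)$ add. So (4) holds, with

$$
\kappa\ge n_fR_1+n_bR_2-12t-2.
$$

Choosing $\epsilon\le\gamma/13$ proves the first assertion.

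Finally, $\kappa-o(1)\le H(S|View_E)\le H(S)\le\kappa$. If $n_fR_1+n_bR_2>0$, then (1) follows for small $\gamma$ and large $N$. Taking the supremum gives $R^{ICC}_A$, and exchanging the parties gives $R^{ICC}_B$. ∎

### B. Proof of Theorem 2

For achievability, the independence of the forward components gives $V\leftrightarrow X_f\leftrightarrow Z_f$, so $R_1=I(V;X_f|Z_f)$. Take $W=X_b$, and take $U$ constant or equal to $X_b$, whichever makes $R_2$ larger. Then $R_2=[I(X_b;Y_b)-I(X_b;Z_b)]_+$, and (3) becomes (5). The initiator of ICC is an i.i.d. sender, so Theorem 1 achieves $L'_A$. The rate $L'_B$ is symmetric.

For the converse, let $0<\delta\le1/2$ and put $\phi=h(\delta)+\delta\log|\mathcal S|$. If $\Pr(\hat S\ne S)<\delta$, Fano's inequality bounds both $H(S|\hat S)$ and $H(\hat S|S)$ by $\phi$.

**Lemma 2.** *In an sd-2DMBC with $C_b>0$, if Alice is an i.i.d. sender and $\Pr(\hat S\ne S)<\delta$, then*

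$$
H(S|View_E)\le(N+2\phi/C_b)\,L'_A+2\phi. \tag{13}
$$

*Proof.* Let $K$ be Bob's output, whether it is $S$ or $\hat S$. Alice's inputs ignore the backward outputs. So, however the rounds are interleaved, $(K,\mathbf X_b)$ is generated from $\mathbf Y_f$ and Bob's randomness, and $(\mathbf Y_b,\mathbf Z_b)$ is generated memorylessly from $\mathbf X_b$. Alice's output is a randomized function of $(\mathbf X_f,\mathbf Y_b)$. Therefore

$$
H(K|\mathbf X_f,\mathbf Y_b)\le\phi,\qquad H(S|View_E)\le H(K|\mathbf Z_f,\mathbf Z_b)+\phi.
$$

Each of $H(K|\mathbf X_f,\mathbf Y_b)$ and $H(K|\mathbf Z_f,\mathbf Z_b)$ involves only one backward output. To bound them, we may thus replace the backward DMBC by its physically degraded version. For that version, in either order of degradation,

$$
I(X_b;Y_b|Z_b)=[I(X_b;Y_b)-I(X_b;Z_b)]_+.
$$

Put $T=(K,\mathbf Y_b)$. The chain rule and data processing give

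$$
\begin{aligned}
H(K|\mathbf Z_f,\mathbf Z_b)&\le I(K;\mathbf Y_b|\mathbf Z_f,\mathbf Z_b)+H(K|\mathbf Z_f,\mathbf Y_b)\\
&\le I(\mathbf X_b;\mathbf Y_b|\mathbf Z_b)+I(T;\mathbf X_f|\mathbf Z_f)+\phi,
\end{aligned} \tag{14}
$$

and

$$
I(T;\mathbf Y_f|\mathbf X_f)\le I(\mathbf Y_b;\mathbf Y_f|\mathbf X_f)+H(K|\mathbf X_f,\mathbf Y_b)\le I(\mathbf X_b;\mathbf Y_b)+\phi. \tag{15}
$$

*The forward terms.* We drop the subscript $f$ in this step. If $n_f=0$, take $V$ constant. Otherwise let $V_i=(T,\mathbf X^{-i},\mathbf Z^{-i})$, where the superscript deletes coordinate $i$. The triples $(X_i,Y_i,Z_i)$ are i.i.d. and $T$ is generated from $\mathbf Y$, so $V_i\leftrightarrow Y_i\leftrightarrow(X_i,Z_i)$. Since conditioning reduces entropy,

$$
\begin{aligned}
I(T;\mathbf X|\mathbf Z)&\le\sum_i\big[H(X_i|Z_i)-H(X_i|T,\mathbf X^{-i},\mathbf Z)\big]=\sum_iI(V_i;X_i|Z_i),\\
I(T;\mathbf Y|\mathbf X)&\ge\sum_i\big[H(Y_i|X_i)-H(Y_i|T,\mathbf X)\big]=\sum_iI(V_i;Y_i|X_i).
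\end{aligned}
$$

The last equality holds because $\mathbf Z$ is independent of $(T,\mathbf Y)$ given $\mathbf X$.

Take an independent uniform coordinate $\tau$, and set $V=(\tau,V_\tau)$ and $(X,Y,Z)=(X_\tau,Y_\tau,Z_\tau)$. This triple is independent of $\tau$. Hence $V\leftrightarrow Y\leftrightarrow(X,Z)$, and the two sums equal $n_fI(V;X|Z)$ and $n_fI(V;Y|X)$.

*The backward terms.* Put $\tilde n_b=n_b+2\phi/C_b$. Let the law of $X_b$ be the weighted average of the $n_b$ input marginals, each with weight $1$, and a capacity-achieving input law with weight $2\phi/C_b$. Both $I(X_b;Y_b)$ and $I(X_b;Y_b|Z_b)$ are nonnegative and concave in the input law. By memorylessness,

$$
I(\mathbf X_b;\mathbf Y_b)+2\phi\le\tilde n_bI(X_b;Y_b),\qquad
I(\mathbf X_b;\mathbf Y_b|\mathbf Z_b)\le\tilde n_bI(X_b;Y_b|Z_b).
$$

Since $\phi>0$, inequality (15) shows that these variables satisfy the strict constraint (5) with lengths $(n_f,\tilde n_b)$. So the right side of (14) is at most $(n_f+\tilde n_b)L'_A+\phi$, which proves (13). ∎

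By (2), we have $\phi\le h(\delta)+c_0\delta(N+H(S))$. By (1), we have $(1-\delta)H(S)<H(S|View_E)$. Substituting both into (13) gives $H(S)/N\le L'_A+o(1)$ as $\delta\to0$, uniformly in $N\ge1$. This and its mirror image prove (a).

For (b), by symmetry it remains to consider protocols in which Alice is an i.i.d. sender and $C_b=0$. Then $\mathbf Y_b$ is independent of Bob's inputs, and Alice can generate it herself. Deleting the backward transmissions preserves the law of $(S,\hat S,\mathbf Z_f)$ and only shrinks Eve's view. Bob now sends nothing, so he is trivially an i.i.d. sender.

If $C_f>0$, the mirror image of Lemma 2 gives (13) with $C_f$ and $L'_B$ in place of $C_b$ and $L'_A$. The bound remains true with the original, larger $N$, so the same limit argument gives $H(S)/N\le L'_B+o(1)$. If $C_f=0$ as well, the two outputs are independent, so $H(S)\le\phi$ and $H(S)/N=o(1)$. This proves (b). ∎

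## V. Conclusion

For finite alphabets, the ICC theorem follows from one pointwise comparison between the protocol and a channel coding experiment, together with threshold decoding and hashing. The argument keeps the code systematic, gives strong secrecy, and reaches the lower bound of [2] on every 2DMBC. A leave-one-out auxiliary variable gives the matching converse for sd-2DMBCs when at least one party is an i.i.d. sender and the key alphabet satisfies (2). We have not addressed efficient code constructions, or the capacity when both parties adapt their inputs.
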